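\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\widetilde L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf\large On the least bias of noise variance estimators at the detection threshold in high-dimensional probabilistic principal component analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
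\end{center}

\begin{abstract}
Passemier, Li and Yao removed the leading bias of the maximum likelihood estimator of the noise variance in probabilistic principal component analysis, assuming that all spikes exceed the detection threshold. We determine how far any bias correction can go when the spikes may approach this threshold. The model is Gaussian, with a fixed number of bounded spikes and a dimension proportional to the sample size $n$. Consider the estimators whose mean squared error is within a large constant factor of the oracle value, whether or not the spikes are detectable. We prove that their least worst-case bias over spikes at or above the threshold is $\exp\{-\Theta(n^{1/4})\}$. More generally, if the spikes are at least $1+\delta$ times the threshold, $-1/2\le\delta\le1$, the exponent of the normalized bias has order $1/|\delta|$, $n^{1/4}$ or $n\delta^3$ according as $\delta$ lies below, inside or above a window of width $n^{-1/4}$. This window is much wider than the $n^{-1/3}$ window of the largest sample eigenvalue. Finally, for consistent estimators, a bias $e^{-\beta_n}$ down to the threshold is compatible with the oracle variance on the whole model if and only if $\beta_n=o(n^{1/4})$.
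\end{abstract}

\section{Introduction}

Principal component analysis describes many variables by a few directions and treats the rest as noise. The level of this noise enters almost every later step of the analysis. In probabilistic principal component analysis (PPCA; Tipping and Bishop, 1999), the $p$-dimensional observations are
\begin{equation}\label{model}
\bx_i=\Lambda\mathbf f_i+\mathbf e_i,\qquad i=1,\dots,n,
\end{equation}
where $\Lambda$ is a $p\times m$ loading matrix and the vectors $\mathbf f_i\sim\mathcal N(0,I_m)$, $\mathbf e_i\sim\mathcal N(0,\sigma^2I_p)$ are independent. The covariance matrix is $\Sigma=\Lambda\Lambda'+\sigma^2I$, and the eigenvalues $\alpha_1,\dots,\alpha_m$ of $\Lambda'\Lambda$ are called the spikes. Throughout, $m\ge1$ is fixed and known, and $c_n=p/n\to c\in(0,\infty)$. We take the mean to be zero; an unknown mean only costs one degree of freedom.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S=n^{-1}\sum\bx_i\bx_i'$. The maximum likelihood estimator $\widehat\sigma^2=(p-m)^{-1}\sum_{i>m}\lambda_i$ has a negative bias of the same order as its standard deviation. Passemier, Li and Yao (2017) proposed
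\[
\widehat\sigma_*^2=\widehat\sigma^2\Big\{1+\frac{c_n}{p-m}\Big(m+\widehat\sigma^2\sum_{i=1}^m\widehat\alpha_i^{-1}\Big)\Big\},
\]
where the $\widehat\alpha_i$ estimate the spikes. For fixed spikes satisfying the detection condition $\alpha_i>\sigma^2\sqrt c$ (Baik and Silverstein, 2006), they proved
\begin{equation}\label{PLY}
\sqrt{np/2}\,\big(\widehat\sigma_*^2/\sigma^2-1\big)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,1).
\end{equation}
Other estimators are due to Kritchman and Nadler (2008), Ulfarsson and Solo (2008) and Ch\'etelat and Wells (2014); the last paper also shows that the rate $1/n$ is minimax. The variance in \eqref{PLY} is that of an oracle who knows the principal subspace. What remains open to improvement is the bias, about which \eqref{PLY} says only that the limit law is centred.

Bias reduction has a price when no unbiased estimator exists (Doss and Sethuraman, 1989; Liu and Brown, 1993). General lower bounds for this trade-off are developed by Derumigny and Schmidt-Hieber (2023). On the constructive side, higher-order corrections for smooth functionals are studied by Koltchinskii (2021) and Chang and Kuchibhotla (2026). None of these works determines the attainable bias in \eqref{model} near the detection threshold.

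The aim of this paper is to do so, with upper and lower bounds that match up to a constant in the exponent. Among estimators that keep the oracle rate for all bounded spikes, the least bias under the detection condition alone is neither polynomial nor exponential in $n$: it is $\exp\{-\Theta(n^{1/4})\}$. The same order persists when the lower limit for the spikes is moved by $O(n^{-1/4})$. In comparison, the transition of $\lambda_1$ takes place in a window of width $n^{-1/3}$ (Baik, Ben Arous and P\'ech\'e, 2005; Bloemendal and Vir\'ag, 2013).

The lower bound continues the bias to complex values of a spike. It starts from the contour integral for the likelihood ratio used by Onatski, Moreira and Hallin (2013). The Wigner analogue of this integral has been analysed near the critical point by Landon (2020) and Johnstone et al.\ (2021), and at complex parameters in the preprint arXiv:2612.22599. We need a different kind of estimate, a $\chi^2$ bound with a cubic exponent (Proposition~\ref{chi}). Complex analysis was used for statistical lower bounds by Polyanskiy, Suresh and Wu (2017), among others, and conditioned second moments for spiked models by Perry et al.\ (2018). The upper bound follows the principle of approximating a functional by a polynomial and estimating the polynomial without bias (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; for covariance spectra, Kong and Valiant, 2017). Its main ingredient is a variance bound that remains valid at the threshold for degrees proportional to $n$ (Proposition~\ref{trace}).

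Section 2 states the results and constructs the estimator. Section 3 applies them to the averaging of estimators. Section 4 contains the proofs, and Section 5 concludes.

\section{Main results}

We measure the spikes in units of the threshold, $\theta_i=\alpha_i/(\sigma^2\sqrt{c_n})$. Fix $\bar\theta\ge3$ and let
\[
\cP(\delta)=\{\Sigma=\Lambda\Lambda'+\sigma^2I:\ \sigma^2>0,\ \ 1+\delta\le\theta_i\le\bar\theta\ \text{ for all }i\le m\}.
\]
Thus $\cP(0)$ expresses the detection condition, and $\cP=\cP(-1)$ is the whole model. For an estimator $T$ of $\sigma^2$, define the normalized error and the worst-case bias by
\[
U=\sqrt{np/2}\,(T/\sigma^2-1),\qquad B(T,\delta)=\sup_{\Sigma\in\cP(\delta)}|\E_\Sigma U|.
\]
Let $\cT(V)$ be the class of all estimators with $\sup_{\cP}\E U^2\le V$. This constraint covers undetectable spikes as well, because the user does not know whether they are present. For a large constant $V$, the class contains $\widehat\sigma^2$, and also $\widehat\sigma_*^2$ if the $\widehat\alpha_i$ are kept above $\widehat\sigma^2\sqrt{c_n}$. For large $n$, the class $\cT(n^3)$ contains every estimator with $0\le T\le\tr S/p$.

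Put $\rho=(n^{-1}\log V)^{1/4}$ and
\begin{equation}\label{exponent}
\cE_n(\delta,V)=\begin{cases}
|\delta|^{-1}\log V,& -1/2\le\delta\le-\rho,\\[1mm]
n^{1/4}(\log V)^{3/4},& |\delta|\le\rho,\\[1mm]
n\delta^3,& \rho\le\delta\le1.
\end{cases}
\end{equation}
Fix $A\ge3$. Below, $C$ denotes positive constants that depend only on $c,m,\bar\theta,A$ and may change from line to line. All statements hold for large $n$, uniformly in $\delta$ and $V$.

\begin{theorem}\label{T1}
For $3\le V\le n^A$ and $-1/2\le\delta\le1$, every $T\in\cT(V)$ satisfies
\[B(T,\delta)\ge\exp\{-C\,\cE_n(\delta,V)\}.\]
\end{theorem}

\begin{theorem}\label{T2}
There is a constant $V_0=V_0(c,m,\bar\theta,A)$ such that, for $V_0\le V\le n^A$ and $-1/2\le\delta\le1$, some $T\in\cT(V)$ satisfies
\[B(T,\delta)\le\exp\{-\cE_n(\delta,V)/C\}.\]
\end{theorem}

At $\delta=0$, the exponent is therefore of order $n^{1/4}$ for constant $V\ge V_0$. Allowing a polynomially larger risk raises it only to $n^{1/4}(\log n)^{3/4}$.

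The proof explains the power $1/4$. A bias $e^{-\beta}$ above the threshold forces a bias $e^{-\beta/C}$ at distance $r$ below it, as long as $nr^3\ll\beta$. Below the threshold, a weak spike resembles a change of $\sigma^2$, and this keeps the bias at distance $r$ above $\exp(-Cr^{-1}\log V)$. The two constraints meet at $nr^4=\log V$.

We next ask when the exact variance in \eqref{PLY} can be kept. Call a sequence of estimators \emph{variance-efficient} if, uniformly on $\cP$, we have $\E T/\sigma^2\to1$ and $\Var U\le1+o(1)$.

\begin{theorem}\label{T3}
{\rm(i)} Let $\beta_n\ge0$. A variance-efficient sequence with $B(T,0)\le e^{-\beta_n}$ exists if and only if $\beta_n=o(n^{1/4})$.

{\rm(ii)} If $n^{-1/4}\le\delta_n\le1$, there is a variance-efficient sequence with $B(T,\delta_n)\le\exp(-n\delta_n^3/C)$.

These sequences can be chosen so that $U\overset{\mathcal D}{\to}\mathcal N(0,1)$ uniformly on $\cP(0)$ and on $\cP(\delta_n)$, respectively.
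\end{theorem}

\subsection{Construction of the estimator}

Let $\eps\le1/(8m+8)$ be a small constant, fixed in Proposition~\ref{trace}. Write $z=1+x+iy$, $x_+=\max(x,0)$, and
\[
\Omega_d=\{|z+1|\le2\}\cup\{0\le\Re z\le\bar\theta+1,\ |\Im z|\le d\},\qquad\Omega=\Omega_{1/2}.
\]
A real polynomial $b$ is \emph{$M$-admissible} if
\[
\deg b\le\eps n\qquad\text{and}\qquad|b'(z)|\le M\exp(\eps nx_+y^2)\ \text{ on }\Omega.
\]
We attach an estimator $T_b$ to each such $b$ with $b(0)=0$ and $b'(0)=1$.

For a real or complex symmetric matrix $Y$, put
\[Y^0=Y-p^{-1}(\tr Y)I,\qquad w(Y)=(p-m)^{-1}\tr b(Y^0).\]
With $s_*=\sigma^2-\tr\Sigma/p=-\sum\alpha_i/p$, we have
\begin{equation}\label{wS}
w(\Sigma)=b(s_*)+\frac1{p-m}\sum_{i=1}^mb(\alpha_i+s_*).
\end{equation}
If $b$ is tiny at the spikes, then $\sigma^2$ is very close to $\tr\Sigma/p+b^{-1}(w(\Sigma))$, where $b^{-1}$ is the local inverse at $0$. High powers of $w$ would be too costly to estimate, and we avoid them as follows.

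Let $s(Y)=(s_0,\dots,s_m)$ be the roots of $s\mapsto e_{m+1}(Y^0-sI)$, where $e_j$ is the $j$th elementary symmetric function of the eigenvalues. Since $\Lambda\Lambda'$ has rank at most $m$, one entry of $s(\Sigma)$ is $s_*$. Let $\cI(w;s)$ be the polynomial in $w$ of degree at most $m$ that interpolates $b^{-1}$ at $b(s_0),\dots,b(s_m)$, with multiplicities. It is symmetric and holomorphic in $s$ near $0$. Let $\cI_{l,j}$ be the part of its Taylor series of degree $l$ in $w$ and total degree $j$ in $s$. Then
\begin{equation}\label{F}
F(Y)=\frac{\tr Y}p+\sum_{l\le m}\ \sum_{j\le\eps n}\cI_{l,j}\big(w(Y);s(Y)\big)
\end{equation}
is a real polynomial in $Y$ of degree at most $(m+1)\eps n$.

We use the last $n_0=\lceil n^{2/3}\rceil$ observations to fix the scale. Put $N=n-n_0$ and
\[
\widehat\tau=\frac1{n_0p}\sum_{i>N}|\bx_i|^2,\qquad\kappa=(1+2n^{-2/7})\sqrt{p/N}\;\widehat\tau.
\]
Let $F_k$ be the symmetric $k$-linear form of the degree-$k$ part of $F$, and let $(N)_k=N!/(N-k)!$. Define
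\begin{equation}\label{Ustat}
\widehat F(\bx_1,\dots,\bx_N)=\sum_k\frac1{(N)_k}\sum_{i_1,\dots,i_k\text{ distinct}}F_k(\bx_{i_1}\bx_{i_1}',\dots,\bx_{i_k}\bx_{i_k}').
\end{equation}
The estimator is $T_b=\kappa\,\widehat F(\bx_1/\sqrt\kappa,\dots,\bx_N/\sqrt\kappa)$. The polynomials $b$ are chosen in Subsection 4.3.

\section{Application to the averaging of estimators}

A bias far below the standard deviation matters when estimates are averaged. Suppose that $K=K_n$ independent data sets of size $p\times n$ share the same $\sigma^2$ and have arbitrary covariance matrices in $\cP(0)$. Let $\bar T$ be the average of the $K$ values of an estimator $T$, and put
\[R_K(T)=\sup\ \tfrac12Knp\,\E(\bar T/\sigma^2-1)^2,\]
the supremum being over the $K$ covariance matrices. The oracle value is $1+o(1)$.

\begin{corollary}
A variance-efficient sequence with $R_K(T)\le1+o(1)$ exists if and only if $\log K=o(n^{1/4})$. For constant $V\ge V_0$, the infimum of $R_K$ over $\cT(V)$ stays bounded if $\log K\le\cE_n(0,V)/C$, and diverges if $\log K\ge C\,\cE_n(0,V)$.
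\end{corollary}

This follows from Theorems \ref{T1}--\ref{T3}, because
\[KB(T,0)^2\le R_K(T)\le\sup_\cP\Var U+KB(T,0)^2.\]
The corollary concerns averages only. It makes no claim about procedures that process all the data sets jointly.

\section{Proofs}

\subsection{Useful results from random matrix theory}

Let $X$ be the $p\times n$ data matrix, $D(z)=\det(zI-S)$ and $\lambda_+=(1+\sqrt{c_n})^2$. Let $\P_\theta$ be the law of $X$ when $\Sigma=I+\theta\sqrt{c_n}\,uu'$ and $u$ is uniform on the unit sphere. We use three known facts about $\P_0$.

\begin{itemize}
\item[(R1)] For $0<d\le1$, $\P_0(|\lambda_1-\lambda_+|\ge d)\le C\exp(-nd^{3/2}/C)$ (Ledoux and Rider, 2010, Theorem 2).
\item[(R2)] Let $f$ be bounded, with $y\mapsto f(y^2)$ Lipschitz. For each fixed $d>0$, the average $p^{-1}\sum f(\lambda_i)$ is within $d$ of $\int f\,dF_c$, except with probability $e^{-\Omega(n^2)}$. Here $F_c$ is the Mar\v cenko--Pastur law (see Guionnet and Zeitouni, 2000). Moreover,
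\[c\int\{(1+\sqrt c)^2-x\}^{-1}dF_c(x)=\sqrt c/(1+\sqrt c).\]
\item[(R3)] Let $f^+$ be the density of the largest eigenvalue of $ZZ'$, where $Z$ is a standard Gaussian $(p+1)\times(n+1)$ matrix. Integrating the other eigenvalues out of the Wishart eigenvalue density (Anderson, 2003, Section 13.3) gives
\[
f^+(n\gamma)=\frac{\sqrt\pi\;2^{-(n+p+1)/2}\,n^p}{\Gamma(\frac{n+1}2)\Gamma(\frac{p+1}2)}\,(n\gamma)^{(n-p-1)/2}e^{-n\gamma/2}\;\E_0[D(\gamma)1_{\gamma>\lambda_1}].
\]
\end{itemize}

The likelihood ratio $d\P_\theta/d\P_0$ is
\begin{equation}\label{LR}
L_\theta=(1-\omega)^{n/2}\,\E_u\exp(n\omega\,u'Su/2),\qquad\omega=\frac{\theta\sqrt{c_n}}{1+\theta\sqrt{c_n}}.
\end{equation}
This formula also defines $L_\theta$ for complex $\theta$ near $(0,\infty)$.

Let $\ell_\zeta$ be the density with respect to $\P_0$ of $(np)^{1/4}\zeta^{1/2}uv'$ plus a standard Gaussian matrix, where $u,v$ are independent uniform unit vectors. Put $\xi_d=\chi^2_d/d$. Conditioning on the norm of the factor gives $L_\theta=\E_{\xi_n}\ell_{\theta\xi_n}$ for $\theta\ge0$. We have $\E_0\ell_\zeta\ell_{\zeta'}=\E\exp(\sqrt{np\zeta\zeta'}\,u_1v_1)$. Hence the Hermite expansion of $\ell_\zeta$ reads
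\begin{equation}\label{herm}
\ell_\zeta=\sum_{k\ge0}\zeta^k\varphi_k,\qquad\E_0\varphi_k^2=\frac{\{(2k-1)!!\}^2}{(2k)!\;\E\xi_n^k\;\E\xi_p^k}\le1,
\end{equation}
with orthogonal $\varphi_k$. In particular $\varphi_0=1$, $\varphi_1=(\|X\|_F^2-np)/(2\sqrt{np})$ and $\E_0\varphi_1^2=1/2$.

The next four statements are proved in Subsection 4.5.

\begin{proposition}\label{chi}
There is a constant $r_1>0$ such that, for complex $\theta$ with $|\theta-1|\le r_1$,
\[\E_0\big[|L_\theta|^2/L_1\big]\le n^C\exp(Cn|\theta-1|^3).\]
\end{proposition}

Let $G$ be a centred complex symmetric Gaussian matrix with $\E G_{ij}G_{kl}=0$ and $\E G_{ij}\overline{G_{kl}}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Let $\mathsf g$ be an independent Gamma$(N+1,1)$ variable, so that $\E\mathsf g^{-k}=1/(N)_k$. Put $H=\mathsf g^{-1/2}\Sigma^{1/2}G\Sigma^{1/2}$, and write $\|\cdot\|_d$ for the $L^d$ norm. The following identity is a Wishart form of the Segal--Bargmann isometry.

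\begin{lemma}\label{iso}
For every real polynomial $F$ of degree at most $N$, the statistic \eqref{Ustat} has mean $F(\Sigma)$ and $\|\widehat F\|_2=\|F(\Sigma+H)\|_2$.
\end{lemma}

Call $\Sigma\in\cP$ \emph{normalized} if $1/2\le\sigma^2\sqrt{p/N}\le1$. In that case $0\le\alpha_i\le\bar\theta$ and $s_*=O(1/p)$.

\begin{proposition}\label{trace}
Let $\eps$ be a sufficiently small constant. Let $\Sigma$ be normalized and $b$ be $M$-admissible. Then the part $Q_k$ of $\tr b(\Sigma^0+H^0)$ of degree $k\ge1$ in $H$ satisfies $\|Q_k\|_{4m}\le CM/k$.
\end{proposition}

\begin{lemma}\label{cut}
There is a constant $r_2>0$ with the following property. For each integer $\beta\ge1$ and each of the two cases below, there is an entire function $\psi$, real on $\R$, with $\psi(0)=1$ and the stated bounds. Here $z=1+x+iy$.
\begin{itemize}
\item[\rm(a)] For $0<r\le r_2$:
\[|\psi(z)|+|z-1|^2|\psi'(z)|\le Ce^{2\beta r}\exp(C\beta r^{-3}x_+y^2),\]
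and $|\psi|\le e^{-\beta/C}$ on $[1-2r,\infty)$. If $\beta r\le1$, then $|\psi-1|\le C\beta r$ on $|z|\le1/2$.
\item[\rm(b)] For $0<r\le1$:
\[|\psi(z)|+|z-1||\psi'(z)|\le C\exp(C\beta r^{-3}x_+y^2),\]
$|\psi|\le Ce^{-\beta/C}$ on $[1+3r/4,\infty)$, and $|\psi-1|\le Ce^{-\beta/C}$ on $|z|\le1/2$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem \ref{T1}}

\noindent{\bf Reduction to one spike.} Give the first $m-1$ coordinates the known variance $1+3\sqrt{c_n}$, make them independent of the others, and restrict $\sigma^2$ to the interval $[1,(1+3\sqrt{c_n})/(1+2\sqrt{c_n})]$. The corresponding $\theta_i$ lie in $[2,3]$. These coordinates have a known law, so we may integrate them out of $T$. This preserves the bias and does not increase the variance. Replacing $p$ by $p-m+1$ changes the remaining $\theta$ by $O(1/n)$. We may therefore assume $m=1$, provided that we use the bias bound only for $\theta\ge1+\delta+n^{-1/2}$.

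Let $\nu(\sigma^2)=\E_{\sigma^2I}T$. By the mean value theorem, the above interval has an interior point at which $\nu'\ge1/2$ or $|\nu(\sigma^2)-\sigma^2|\ge1/C$. Rescale so that this point is $\sigma^2=1$. Put $\mu(\theta)=\E_0[UL_\theta]$ and $a_k=\E_0[U\varphi_k]$. Then $a_0=\E_0U$ and $a_1=\nu'(1)/\sqrt2$. By Bessel's inequality and \eqref{herm},
\begin{equation}\label{bessel}
|a_0|+|a_1|\ge1/C,\qquad\sum_ka_k^2\le V.
\end{equation}
Also $\E_\theta U^2\le V$ for $0\le\theta\le3$. In the rest of the proof $n^{-3/10}\le r\le r_0$, where $r_0\le\min(1/2,r_1/3)$ is a small constant.

\medskip\noindent{\bf Below the threshold.} Define the entire function
\[
g_r(z)=\sum_ka_k\pi_kz^k,\qquad\pi_k=\E\Big[\Big(\frac{\xi_n}{1+r/8}\Big)^k1_{\xi_n\le1+r/8}\Big]\in[0,1].
\]
For $0\le\theta\le3$, the number $g_r((1+r/8)\theta)$ is the contribution of the event $\{\xi_n\le1+r/8\}$ to $\E_\theta U$. By Cauchy--Schwarz,
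\begin{equation}\label{trunc}
|\mu(\theta)-g_r((1+r/8)\theta)|\le\{V\,\P(\xi_n>1+r/8)\}^{1/2}\le e^{-nr^2/C}.
\end{equation}

Let $I_r=[1-r/2,1-r/4]$, with midpoint $z_1$. In the unit disc slit along $I_r$, the harmonic measure of $I_r$ is at least $r/C$ on $|z|\le1/2$. Indeed, by scaling it is at least $1/C$ on the circle $|z-z_1|=r/4$. The Green function $\log|(1-z_1z)/(z-z_1)|$ is at most $\log4$ on that circle and at least $r/C$ on $|z|\le1/2$, so the maximum principle gives the claim.

Let $\mathsf P$ denote the Poisson integral from the unit circle. Suppose that $f$ is holomorphic on the closed disc, $|f|\le e^{-\beta}$ on $I_r$, and $e^{-\beta}\le\eta\le1$. The function $\log|f|-\mathsf P[\log(\eta+|f|)]$ is subharmonic, nonpositive on the circle, and at most $-\beta-\log\eta$ on $I_r$. Therefore
\begin{equation}\label{jensen}
\log|f(z)|\le\mathsf P[\log(\eta+|f|)](z)-r(\beta+\log\eta)/C,\qquad|z|\le1/2.
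\end{equation}
Take $f=g_r$ and $\eta=1$. By \eqref{bessel}, the Poisson integral is at most $C\log V$. Since $\pi_0,\pi_1\ge1/2$, we also have $\max_{|z|=1/2}|g_r|\ge1/C$. Hence $\max_{I_r}|g_r|\ge\exp(-Cr^{-1}\log V)$.

If $r\ge\rho$, then $r^{-1}\log V\le nr^3$, so the error in \eqref{trunc} is negligible when $r_0$ is small. Thus
\begin{equation}\label{below}
\max_{1-3r/4\le\theta\le1}|\mu(\theta)|\ge\exp(-Cr^{-1}\log V),\qquad\rho\le r\le r_0.
\end{equation}
For $\delta\le-\rho$, the theorem follows by taking $r=\min(|\delta|,r_0)$.

\medskip\noindent{\bf Across the threshold.} By Proposition~\ref{chi} and Cauchy--Schwarz, the holomorphic function $\mu$ satisfies
\[|\mu(\theta)|\le\{\E_1U^2\;\E_0[|L_\theta|^2/L_1]\}^{1/2}\le e^{Cnr^3},\qquad|\theta-1|\le3r.\]
Apply the two-constants theorem in this disc slit along $[1+3r/2,1+2r]$. The harmonic measure of the slit, seen from $[1-r,1]$, is bounded below by an absolute constant. Hence, for $\beta\ge0$,
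\begin{equation}\label{across}
|\mu|\le e^{-\beta}\text{ on }[1+3r/2,1+2r]\quad\Longrightarrow\quad|\mu|\le e^{Cnr^3-\beta/C}\text{ on }[1-r,1].
\end{equation}
If $-\rho\le\delta\le r_0$ and $B(T,\delta)\le e^{-\beta}$, take $r=\max(\delta,\rho)$. Then \eqref{below} and \eqref{across} give $\beta\le Cnr^3$, as required.

Finally let $r_0\le\delta\le1$. By \eqref{LR}, $|L_\theta|\le e^{Cn}L_{\theta'}$, where the real number $\theta'$ corresponds to $\Re\omega$. So $|\mu|\le e^{Cn}$ on a fixed complex neighbourhood of $[1/2,5/2]$. The two-constants theorem with the slit $[9/4,5/2]$, together with \eqref{below} at $r=r_0$, gives $\beta\le Cn$. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $b$ be $M$-admissible with $b(0)=0$, $b'(0)=1$ and $M\le n^{1/4}$. We first show that, uniformly on $\cP$, the estimator $T_b$ satisfies
\begin{equation}\label{risk}
\E U^2\le CM^2,\qquad|\E U|\le C\max_i\sup_{z\in\R,\ |z-\theta_i|\le Cn^{-2/7}}|b(z)|+e^{-n}.
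\end{equation}
In the next two steps $\Sigma$ is normalized.

\medskip\noindent{\bf Bias of $\widehat F$.} By Schwarz's lemma, $|b'(z)-1|\le2M|z|$ on the unit disc. So $b$ is univalent on $|z|\le1/(4M)$, and its image contains the disc of radius $3/(16M)$ about $0$. Hermite's formula
\[
\cI(w;s)=\frac1{2\pi i}\oint_{|\zeta|=1/(8M)}\frac{b^{-1}(\zeta)}{\zeta-w}\Big(1-\prod_{j=0}^m\frac{w-b(s_j)}{\zeta-b(s_j)}\Big)d\zeta
\]
shows that $|\cI|\le C/M$ when $|w|$ and $|s|=\max|s_j|$ are at most $1/(32M)$. It also shows that $\cI-b^{-1}(w)$ vanishes to order $m+1\ge2$ at the origin. Thus the terms with $l+j\le1$ in \eqref{F} add up to $w$. By Cauchy's estimates and homogeneity, for all complex $w$ and $s$,
\begin{equation}\label{Ilj}
|\cI_{l,j}(w;s)|\le CM^{-1}(32M|w|)^l(32M|s|)^j.
\end{equation}
We have $e_{m+1}(Y^0-sI)=\sum_i\binom{p-i}{m+1-i}(-s)^{m+1-i}e_i(Y^0)$. The usual bound on the roots of a polynomial and Newton's identities give
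\begin{equation}\label{roots}
|s(Y)|\le Cp^{-1}\max_{1\le i\le m+1}|\tr(Y^0)^i|^{1/i}.
\end{equation}
In particular $|s(\Sigma)|\le C/p$. Also $|w(\Sigma)|\le CM/p$. At $Y=\Sigma$, the terms with $j>\eps n$ omitted from \eqref{F} therefore total at most $e^{-2n}$. Now $\cI(b(s_*);s(\Sigma))=s_*$, and $|\partial_w\cI|\le C$ for $|w|,|s|\le1/(64M)$. So \eqref{wS} yields
\begin{equation}\label{biasF}
|F(\Sigma)-\sigma^2|\le Cp^{-1}\max_i|b(\alpha_i+s_*)|+e^{-2n}.
\end{equation}

\medskip\noindent{\bf Variance of $\widehat F$.} Let $Y=\Sigma+H$. Proposition~\ref{trace} gives $\|w(Y)\|_{4m}\le CMp^{-1}\log n$. Applied to $z^i$ with $i\le m+1$, it shows that each homogeneous part of $\tr(Y^0)^i$ is bounded in $L^2$. Use Gaussian hypercontractivity, the bound $\E(N/\mathsf g)^k\le2^k$ for $k\le N/2$, and \eqref{roots}. We get $\||s(Y)|\|_{4j}\le C\sqrt j/p$ for $1\le j\le\eps n$. By \eqref{Ilj} and Cauchy--Schwarz, the terms with $l+j\ge2$ in $F(Y)$ have total $L^2$ norm at most
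\[
\frac CM\sum_{\substack{l\le m,\ j\le\eps n\\ l+j\ge2}}\Big(\frac{CM^2\log n}p\Big)^l\Big(\frac{CM\sqrt j}p\Big)^j\le\frac{CM^3\log^2n}{p^2}=o(1/p).
\]
The $Q_k$ are orthogonal, since $G$ and $e^{i\phi}G$ have the same law. Let $S_N$ be the sample covariance matrix of the first $N$ observations. Lemma~\ref{iso} now gives
\begin{equation}\label{varF}
\big\|p\{\widehat F-F(\Sigma)\}-\tr(S_N-\Sigma)\big\|_2\le\frac p{p-m}\Big(\sum_{k\ge1}\|Q_k\|_2^2\Big)^{1/2}+o(1)\le CM.
\end{equation}
Moreover $\|\tr(S_N-\Sigma)\|_2\le C$.

\medskip\noindent{\bf The scale.} Let $\Sigma\in\cP$ be arbitrary, and put $\varrho=\sigma^2\sqrt{p/N}/\kappa$. By Bernstein's inequality, the event $|\widehat\tau/\sigma^2-1|\le n^{-2/7}$ fails with probability at most $\exp(-n^{23/21}/C)$. On this event $1-3n^{-2/7}\le\varrho\le1$, so $\Sigma/\kappa$ is normalized and has spikes $\theta_i+O(n^{-2/7})$. We apply \eqref{biasF} and \eqref{varF} conditionally on $\kappa$.

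On the complement, regard $F((\Sigma+H)/\kappa)$ as an $L^2$-valued polynomial in $\varrho$. It has degree at most $n$ and norm at most $C$ on $[1/2,1]$. By the extremal property of Chebyshev polynomials, its norm is at most $C^n(1+\varrho)^n$ for all $\varrho>0$. Since $\widehat\tau/\sigma^2$ lies between $\xi_{n_0p}$ and $C\xi_{n_0p}$, we have $\E[\varrho^{-4}(1+\varrho)^{4n}]\le e^{Cn}$. By Cauchy--Schwarz, the complement contributes at most $e^{-4n}$ to $\E U^2$. This proves \eqref{risk}.

\medskip\noindent{\bf Choice of $b$.} Fix a real polynomial $q$ with $q(0)=1$ and $q(1)=q'(1)=0$; for this theorem, $q=(1-z)^2$. Let $\eps_1$ be a small constant, and take $\psi$ from Lemma~\ref{cut} with $\beta\le\eps_1nr^3$. Let $b$ be the Taylor polynomial at $0$, of degree $\lfloor\eps n\rfloor$, of $zq(z)\psi(z)$.

The latter function is at most $C_qe^{C\eps_1n}$ on $|z|\le8(\bar\theta+2)$, and $\Omega\subset\{|z|\le\bar\theta+2\}$. For small $\eps_1$, the truncation therefore changes the function and its derivative by at most $e^{-\eps n}$ on $\Omega$. So $b$ is $M$-admissible, with $M=C_qe^{2\beta r}$ in case (a) and $M=C_q$ in case (b). We distinguish three ranges of $\delta$.
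\begin{itemize}
\item If $\delta\ge\rho$, use (b) with $r=\delta$ and $\beta=\lfloor\eps_1n\delta^3\rfloor$.
\item If $-r_2\le\delta\le\rho$, use (a) with $r=\max(|\delta|,\rho)$ and $\beta=\lfloor\eps_1r^{-1}\log V\rfloor\le\eps_1nr^3$.
\item If $-1/2\le\delta\le-r_2$, take instead $b(z)=z\{1-z/(\bar\theta+1)\}^\beta$ with $\beta=\lfloor\eps_1\log V\rfloor$.
\end{itemize}
In each case $M\le CV^{C\eps_1}$. For small $\eps_1$ and large $V_0$, this gives $M\le n^{1/4}$ and, by \eqref{risk}, $T_b\in\cT(V)$. As $n^{-2/7}=o(\rho)$, \eqref{risk} also gives $B(T_b,\delta)\le Ce^{-\beta/C}+Ce^{-\eps n}$. Finally, $\beta\ge\cE_n/C$ and $\log V_0\le\cE_n\le n$, so the prefactors are absorbed when $V_0$ is large. \qed

\subsection{Proof of Theorem \ref{T3}}

\noindent{\bf Necessity in (i).} A variance-efficient sequence lies in $\cT(n^3)$, so Subsection 4.2 applies. The mean value theorem now provides a point with $\nu'\ge1-o(1)$, which we rescale to $\sigma^2=1$. Bessel's inequality gives
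\[2a_1^2+\sum_{k\ge2}a_k^2\le\Var_0U\le1+o(1).\]
Hence $a_1\to2^{-1/2}$ and $\sum_{k\ge2}a_k^2\to0$.

Suppose that $\beta_n\ge\eta_1n^{1/4}$ along a subsequence, with $\eta_1>0$. Take $r=\eta_2n^{-1/4}$ with $\eta_2>0$ small. By \eqref{across} and \eqref{trunc}, $|g_r|\le\exp(-\eta_1n^{1/4}/C)$ on $I_r$. Along a further subsequence, $f_n=g_r/(1+|a_0|)$ converges in the Hardy space $H^2$ to a nonzero affine function $f$.

If $f$ has a zero in the open disc, then $f_n$ has a zero converging to it, and we divide $f_n$ and $f$ by the corresponding Blaschke factors. This preserves the moduli on the circle and at most doubles $|f_n|$ on $I_r$. So we may assume that the affine function $f$ has no zero in the open disc. Then $\log|f(0)|=\mathsf P[\log|f|](0)$. But applying \eqref{jensen} to $f_n$ and passing to the limit gives
\[\log|f(0)|\le\mathsf P[\log(\eta+|f|)](0)-\eta_1\eta_2/C\qquad\text{for all }0<\eta\le1.\]
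Letting $\eta\to0$ yields a contradiction.

\medskip\noindent{\bf Existence in (i) and (ii).} For (i), we may assume $\beta_n\to\infty$. We use Lemma~\ref{cut}(a) with $r=n^{-1/4}$ and $\beta=\lceil C\beta_n\rceil$, so that $\beta r\to0$. For (ii), we use Lemma~\ref{cut}(b) with $r=\delta_n$ and $\beta=\lfloor\eps_1n\delta_n^3\rfloor$. Fix $q=\sum q_jz^j$ and construct $b=\sum b_kz^k$ as in Subsection 4.3. Then $M\le C_q$, and \eqref{risk} gives the required bias bounds and $\E T_b/\sigma^2\to1$. Since $\psi\to1$ on $|z|\le1/2$, we have $b_k\to q_{k-1}$ for each $k\ge1$.

We show in Subsection 4.5 that, for fixed $k$ and bounded $M$, uniformly over normalized $\Sigma$,
\begin{equation}\label{fixedk}
\|Q_k-b_k\tr(H^0)^k\|_2\to0,\qquad\|\tr(H^0)^k\|_2^2\le2k+o(1).
\end{equation}
Put $\mathcal D(q)=\sum_{j\ge1}(j+1)q_j^2$. As $\tr H^0=0$ and $\|Q_k\|_2\le CM/k$, we obtain $\sum_k\|Q_k\|_2^2\le2\mathcal D(q)+o(1)$.

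For normalized $\Sigma$, \eqref{wS} and \eqref{Ilj} give $p\{F(\Sigma)-\sigma^2\}=\sum_ib(\alpha_i)+o(1)$, and $b$ is $M$-Lipschitz on $[0,\bar\theta]$. Combining these facts with \eqref{varF} and the treatment of the scale, we find, uniformly on $\cP$,
\[
\Big\|U-\sqrt{\frac n{2p}}\,\frac{\tr(S_N-\Sigma)}{\sigma^2}-\frac1{\sqrt2}\sum_ib(\theta_i)\Big\|_2^2\le\mathcal D(q)+o(1).
\]
The trace term is a sum of $Np$ independent centred $\chi_1^2$ variables with comparable weights. Its variance tends to $1$, and it is asymptotically normal, uniformly on $\cP$. The last term is deterministic.

It remains to make $\mathcal D(q)$ arbitrarily small; a diagonal choice of $q$ then completes the proof. Let $h_d=\sum_{j\le d}1/j$ and $\tilde q=1-h_d^{-1}\sum_{j=1}^dz^j/j$. Then $\tilde q(1)=0$ and $\mathcal D(\tilde q)\le2/h_d$. The polynomial $q=\tilde q-\tilde q'(1)(z^{2d'}-z^{d'})/d'$ satisfies $q(0)=1$ and $q(1)=q'(1)=0$, and $\mathcal D(q)\to\mathcal D(\tilde q)$ as $d'\to\infty$. \qed

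\subsection{Complementary proofs}

\subsubsection*{Proof of Proposition \ref{chi}}

Write $L(\omega)$ for \eqref{LR}, and let $\omega_c=\sqrt{c_n}/(1+\sqrt{c_n})$, which corresponds to $\theta=1$. All values of $\omega$ below lie in a small fixed neighbourhood of $\omega_c$. Put
\[
\cA(\omega)=\frac n2\log(1-\omega)-\frac p2\log\frac{n\omega}2+\log\Gamma(p/2),\qquad\phi_\omega(z)=\frac{n\omega z}2-\frac12\log D(z).
\]
Direct differentiation gives $\cA'(\omega_c)=-n\lambda_+/2$ and $\cA''(\omega_c)=0$. Hence
\begin{equation}\label{cubic}
\cA(\omega)=\cA(\omega_c)-\tfrac n2\lambda_+(\omega-\omega_c)+O(n|\omega-\omega_c|^3).
\end{equation}
For real $\omega$, let $\gamma_\omega$ minimize $\phi_\omega$ on $(\lambda_1,\infty)$. Put $\Phi(\omega)=\phi_\omega(\gamma_\omega)$ and $\tL(\omega)=e^{\cA(\omega)+\Phi(\omega)}$.

\medskip\noindent{\bf Step 1: the contour integral.} Fix $S$. For $\gamma>\lambda_1$, let $W=\frac12\sum g_i^2/(\gamma-\lambda_i)$ with independent standard normal $g_i$. In polar coordinates, its density at $a>0$ is
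\[D(\gamma)^{1/2}a^{p/2-1}e^{-a\gamma}\,\E_ue^{au'Su}/\Gamma(p/2).\]
Its Laplace transform at $\zeta$ is $\{D(\gamma)/D(\gamma+\zeta)\}^{1/2}$. Inversion gives
\begin{equation}\label{contour}
L(\omega)=\frac{n\omega}2\cdot\frac1{2\pi i}\int e^{\cA(\omega)+\phi_\omega(z)}\,dz.
\end{equation}
The contour may be bent into the rays $\gamma+se^{\pm2\pi i/3}$, $s\ge0$. The formula then extends to complex $\omega$ near $\omega_c$.

For real $\omega$ and $\gamma=\gamma_\omega$, we have $\E W=n\omega/2$, and $L(\omega)/\tL(\omega)$ is the density of $W_1=W/\E W$ at $1$. The kurtosis of $W_1$ is at most $15$, so both $\{W_1\le1\}$ and $\{W_1\ge1\}$ have probability at least $1/60$. By Markov's inequality, $\P(1\le W_1\le120)\ge1/120$. A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). The density at $1$ is thus at least its average over $[0,1]$ or over $[1,120]$. Hence
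\begin{equation}\label{Llow}
\tL(\omega)\le CL(\omega).
\end{equation}

\medskip\noindent{\bf Step 2: moments.} We claim that, for a small constant $\eta_0>0$ and real $\omega$,
\begin{equation}\label{mom}
\E_0\tL(\omega_c)^{1+\eta_0}\le n^C,\qquad\E_0\tL(\omega)^{-\eta_0}\le n^Ce^{Cn|\omega-\omega_c|^3}.
\end{equation}

For the first bound, let $n_1=\max(n,p)$ and $\iota(s)=s-1-\log s$. The density of $\xi_d$ is of order $\sqrt d\,s^{-1}e^{-d\iota(s)/2}$. By \eqref{herm} and Markov's inequality,
\[
\|\ell_\zeta\|_2\le\sum_k\frac{\zeta^k}{\E\xi_{n_1}^k}\le\frac{n+1}{\P\{\xi_{n_1}\ge\zeta(1+1/n)\}}\le n^Ce^{Cn\iota(\zeta)}.
\]
Since $\E_0\ell_\zeta=1$, we have $\|\ell_\zeta\|_{1+\eta_0}\le\|\ell_\zeta\|_2^{2\eta_0}$. For small $\eta_0$, Minkowski's inequality gives $\|L_1\|_{1+\eta_0}\le n^C\,\E e^{n\iota(\xi_n)/4}\le n^C$. Now use \eqref{Llow}.

For the second bound, let $h=|\omega-\omega_c|$ and $\mathcal G=\{|\gamma_\omega-\lambda_+|\le d_0\}$, where $d_0$ is a small constant. The function $D$ increases on $(\lambda_1,\infty)$. Averaging over $[\gamma_\omega,\gamma_\omega+1/n]$ therefore gives
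\[
\tL(\omega)^{-2}1_{\mathcal G}\le en\,e^{-2\cA(\omega)}\int_{|\gamma-\lambda_+|\le2d_0}e^{-n\omega\gamma}D(\gamma)1_{\gamma>\lambda_1}\,d\gamma.
\]
Let $n\lambda'$ have density $f^+$. By (R3) and Stirling's formula, the expectation of the right side is at most $n^C\,\E[e^{n\Xi(\omega,\lambda')}1_{|\lambda'-\lambda_+|\le2d_0}]$, where
\[
\Xi(\omega,\gamma)=c_n\log\omega-\log(1-\omega)-\frac{c_n}2\log c_n-\frac{1-c_n}2(1+\log\gamma)+\Big(\frac12-\omega\Big)\gamma.
\]
At $(\omega_c,\lambda_+)$, the quantities $\Xi$, $\partial_\omega\Xi$, $\partial_\gamma\Xi$ and $\partial_\omega^2\Xi$ all vanish. With $d=|\gamma-\lambda_+|\le2d_0$, Taylor's formula and Young's inequality give
\[\Xi\le C(h^3+hd+d^2)\le Cd_0^{-1}h^3+C\sqrt{d_0}\,d^{3/2}.\]
Fix $d_0$ small and apply (R1) in dimensions $(p+1,n+1)$. This yields $\E_0[\tL(\omega)^{-2}1_{\mathcal G}]\le n^Ce^{Cnh^3}$.

The event $\mathcal G$ holds if $|\lambda_1-\lambda_+|\le d_0/2$ and $n^{-1}\sum_i(\lambda_++d_0-\lambda_i)^{-1}\le\omega$. By (R2), the limit of this sum is strictly less than $\lim\omega_c$. So (R1) and (R2), the latter applied with the denominator truncated at $d_0/4$, give $\P_0(\mathcal G^c)\le e^{-n/C}$ for small $h$. Finally, $D(\gamma)\le\gamma^p$ for $\gamma>\lambda_1$, so $\tL(\omega)\ge e^{-Cn}$ always. For small $\eta_0$, the event $\mathcal G^c$ thus contributes at most $1$ to $\E_0\tL(\omega)^{-\eta_0}$. Jensen's inequality on $\mathcal G$ completes the proof of \eqref{mom}.

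\medskip\noindent{\bf Step 3: a pointwise bound for complex $\omega$.} Let $\eta\le1/4$ be a small constant and $h=\max(|\omega-\omega_c|/\eta,1/n)$. Take $\gamma=\gamma_{\omega_c}$ in \eqref{contour}. Put $v_j=s/(\gamma-\lambda_j)$, so that $\sum v_j=n\omega_cs$, and
\[\cK(s)=\phi_{\omega_c}(\gamma+s)-\Phi(\omega_c)=\tfrac12\sum_j\{v_j-\log(1+v_j)\}\ge0.\]
Comparing derivatives shows that $v+\log(1-v+v^2)\ge v-\log(1+v)$ for $v\ge0$. Hence, at $z=\gamma+se^{\pm2\pi i/3}$,
\begin{equation}\label{ray}
\Re\phi_{\omega_c}(z)-\Phi(\omega_c)=-\tfrac14\sum_j\{v_j+\log(1-v_j+v_j^2)\}\le-\tfrac12\cK(s)\le-2\eta\,\cK(s).
\end{equation}
Let
\[\Delta=Cnh^3+\max_\pm\,\log^+\frac{\tL(\omega_c)}{\tL(\omega_c\pm h)}.\]
By \eqref{cubic} and the definition of $\Phi$ as a minimum, for every real $z>\lambda_1$,
\[
\Phi(\omega_c)\pm\tfrac{nh}2\lambda_+-\Delta\ \le\ \Phi(\omega_c\pm h)\ \le\ \phi_{\omega_c}(z)\pm\tfrac{nh}2z.
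\]
The choice $z=\gamma$ gives $\frac{nh}2|\gamma-\lambda_+|\le\Delta$. The choice $z=\gamma+s$ with the lower sign then gives $\cK(s)\ge\frac{nh}2s-2\Delta$. By \eqref{cubic} and \eqref{ray}, on the two rays,
\begin{align*}
\Re\{\cA(\omega)+\phi_\omega(z)\}-\log\tL(\omega_c)&\le Cnh^3+\tfrac{\eta nh}2|z-\lambda_+|-2\eta\,\cK(s)\\
&\le Cnh^3+5\eta\Delta-\tfrac{\eta nh}2s.
\end{align*}
Integrating over $s$ gives $|L(\omega)|\le n^C\tL(\omega_c)e^{Cnh^3+5\eta\Delta}$. By \eqref{Llow},
\[
\frac{|L(\omega)|^2}{L(\omega_c)}\le n^Ce^{Cnh^3}\Big\{\tL(\omega_c)+\sum_\pm\tL(\omega_c)^{1+10\eta}\,\tL(\omega_c\pm h)^{-10\eta}\Big\}.
\]
Choose $\eta$ so that $(1+10\eta)/(1+\eta_0)+10\eta/\eta_0\le1$, and then choose $r_1$ small. H\"older's inequality and \eqref{mom} complete the proof. \qed

\subsubsection*{Proof of Lemma \ref{iso}}

Substitute $\bx_i\bx_i'=\Sigma+(\bx_i\bx_i'-\Sigma)$ in \eqref{Ustat}. This gives the same formula in the centred variables, with the forms $F_k^\Sigma$ of $F(\Sigma+\cdot)$; it is Hoeffding's decomposition. Its terms are orthogonal. The $k$th has second moment $k!\|F_k^\Sigma\|^2/(N)_k$, where the Hilbert--Schmidt norm is taken relative to the covariance of $\bx_1\bx_1'$. The circular Gaussian matrix $\Sigma^{1/2}G\Sigma^{1/2}$ has that same covariance. By Wick's formula, the homogeneous parts of $F(\Sigma+H)$ are therefore orthogonal, with second moments $k!\|F_k^\Sigma\|^2\,\E\mathsf g^{-k}$. \qed

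\subsubsection*{Proof of Proposition \ref{trace} and of \eqref{fixedk}}

By orthogonal invariance we may take $\Sigma$ diagonal. For a complex diagonal matrix $R$ and a standard Gaussian vector $g\in\R^p$, we claim that
\begin{equation}\label{wick}
\E|\tr(RG)^k|^{2l}\le l!\,(2k)^l\;\E(g'|R|^2g)^{kl}.
\end{equation}
The product $\{\tr(RG)^k\}^l$ has $2kl$ index slots. Let $\mathfrak e$ be the matching that pairs the two slots of each $G$, and $\mathfrak m$ the matching that pairs the slots joined by an $R$. Wick's formula sums over the permutations $\pi$ of the slots that preserve $\mathfrak e$. The weight of $\pi$ is the product of $\tr|R|^{2j}$ over the cycles of $\mathfrak m\cup\pi(\mathfrak m)$, where $2j$ is the length of the cycle. Each matching $\pi(\mathfrak m)$ occurs $l!(2k)^l$ times, since this is the order of the joint stabilizer of $\mathfrak e$ and $\mathfrak m$. The sum of the same nonnegative weights over all matchings is $\E(g'|R|^2g)^{kl}$. This proves \eqref{wick}.

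Next, $H^0=\mathsf g^{-1/2}\Sigma^{1/2}(\Pi G)\Sigma^{1/2}$, where $\Pi G=G-p^{-1}\tr(\Sigma G)\Sigma^{-1}$. This oblique projection has norm $\|\Sigma\|_F\|\Sigma^{-1}\|_F/p\le1+C/p$. The $L^2$ norm of a homogeneous polynomial in $G$ is proportional to the Hilbert--Schmidt norm of its symmetric form. Hence, in degree $d$, replacing $G$ by $\Pi G$ multiplies this norm by at most $(1+C/p)^d$.

Expanding $\log\det(z-\Sigma^0-H^0)$ in powers of $H^0$ gives
\begin{equation}\label{Qk}
Q_k=\frac1{2\pi ik}\oint b'(z)\tr\{(z-\Sigma^0)^{-1}H^0\}^k\,dz.
\end{equation}
Only $k\le\eps n$ matters. We integrate over $\partial\Omega_d$ with $d=(C_1k/n)^{1/2}$. The constant $C_1\ge1$ is chosen large, and then $\eps$ small, so that in particular $d\le1/2$. On this contour $|z|\ge1$, and $z$ is at distance at least $d$ from the spectrum of $\Sigma^0$. So $R=\Sigma(z-\Sigma^0)^{-1}$ satisfies
\[|R|^2\le(1+C/p)\,\sigma^4|z|^{-2}(I+Cd^{-2}P),\]
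where $P$ is a coordinate projection of rank $m$.

Write $g=|g|u$ and use $\E|Pu|^{2j}\le\E(\chi_m^2/p)^j$. For $0\le2ja<p$, this gives
\[
\E\{g'(I+aP)g\}^j\le\E(\chi_p^2)^j\;\E e^{ja\chi_m^2/p}\le p^je^{j^2/p}(1-2ja/p)^{-m/2}.
\]
Also $1/(N)_j\le N^{-j}e^{j^2/N}$ for $j\le N/2$, and $\sigma^4p\le N$. Apply \eqref{wick} with $l=2m$. For large $C_1$, we obtain
\[
\|\tr\{(z-\Sigma^0)^{-1}H^0\}^k\|_{4m}\le C\sqrt k\,|z|^{-k}e^{C_2k^2/n},
\]
with $C_2$ independent of $C_1$.

Put $t=z-1=x+iy$. On the contour $|z+1|\ge2$, so $|z|^2\ge1+2x_++|t|^2/2$. Hence $\log|z|\ge(x_++|t|^2)/C_3$, with $C_3$ independent of $C_1$. Moreover $k^2/n\le k|t|^2/C_1$, because $|t|\ge d$. Finally $nx_+y^2\le C_1kx_+$, because $|y|\le d$ wherever $x>0$. With $C_1\ge2C_2C_3$ and $\eps\le1/(C_1C_3)$, Minkowski's inequality gives
\[
\|Q_k\|_{4m}\le\frac{CM}{\sqrt k}\oint e^{-k|t|^2/(2C_3)}\,|dz|\le\frac{CM}k.
\]

For \eqref{fixedk}, let $k$ be fixed. The second assertion follows from \eqref{wick} with $R=\Sigma$ and $l=1$. For the first, replacing $(z-\Sigma^0)^{-1}$ by $z^{-1}I$ in \eqref{Qk} yields exactly $b_k\tr(H^0)^k$. These two matrices differ by at most $C/d(z)$ in Frobenius norm, where $d(z)\ge n^{-1/2}$ is the distance from $z$ to the spectrum of $\Sigma^0$. By the Hilbert--Schmidt formula,
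\[\|\tr(R_1H^0\cdots R_kH^0)\|_2\le C_kn^{-k/2}\prod_j\|R_j\|_F.\]
Since $|b'|\le C_kM$ on the contour, the error has $L^2$ norm at most $C_kMn^{-1/2}\oint|dz|/d(z)=O(n^{-1/2}\log n)$. \qed

\subsubsection*{Proof of Lemma \ref{cut}}

In this proof $t=x+iy$, and $y_0$ denotes a small positive constant. We start from the Fresnel-type integral
\[\mathsf F(t)=\int_0^\infty\exp(-s^2+2e^{i\pi/4}ts)\,ds.\]
Integration by parts gives $|\mathsf F(t)|\le C/(1+|t|)$ for $x\le y$. Since $\mathsf F(t)+\mathsf F(-t)=\sqrt\pi e^{it^2}$, we have everywhere
\[|\mathsf F(t)|\le C/(1+|t|)+\sqrt\pi\,e^{-2xy}1_{x>y}.\]
Let $\mathsf k(t)=\{\mathsf F(t+i)\overline{\mathsf F(\bar t+i)}\}^3$. This function is entire and nonnegative on $\R$. For $y\ge0$, the first factor in braces is at most $C/(1+|t|)$ and the second at most $Ce^{2x_+(y-1)_+}$. The case $y\le0$ is symmetric. Hence $J(t)=\int_{-\infty}^0\mathsf k(t+s)\,ds\big/\int_\R\mathsf k$ is entire and increases strictly from $0$ to $1$ on $\R$. It satisfies $|J(t)|\le C(1+|t|)^{-2}$ for $x\le0$, and
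\begin{equation}\label{J}
|J(t)|+(1+|t|)^3|J'(t)|\le C\exp\{6x_+(|y|-1)_+\}\le Ce^{6x_+y^2}.
\end{equation}

(a) For a large constant $a$, let $J_0(t)=J(a(t-1))$ and
\[\mathsf h(t)=\frac{1-J_0(t)/J(0)}{1-t}+J_0(t).\]
This function is entire. For $x\le0$ it equals $(1-t)^{-1}+O(a^{-2}|1-t|^{-2})$, and $\Re(1-t)^{-1}\ge|1-t|^{-2}$. So $|\mathsf h|\le2/|1-t|$ and $\Re\mathsf h\ge|\mathsf h|^2/8$ there. On $\R$, the function $\mathsf h$ is bounded and $\mathsf h\ge J_0>0$.

Let $\Psi=1-\eta\mathsf h$ with a small constant $\eta\le1/4$. Then $|\Psi|\le1$ and $|\Psi-1|\le1/(2|t|)$ for $x\le0$. On $[-2,\infty)$ we have $0\le\Psi\le1-\eta'$ for some $\eta'>0$. By \eqref{J}, $\Psi'$ is bounded on the strip $|y|\le1/a$, and $|\Psi'(t)|\le C(1+|t|)^{-2}e^{Cx_+y^2}$ everywhere.

It follows that $|\Psi|\le1$ for $x\ge0$, $|y|\le y_0$. For $x\ge0$, $|y|\ge y_0$, integrating $\Psi'$ from $iy$ gives $|\Psi(t)|\le1+Cxe^{Cxy^2}$. In all cases $|\Psi(t)|\le e^{Cx_+y^2}$. Since $\Psi(-1/r)\ge e^{-r}$, the function
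\[\psi(z)=\{\Psi((z-1)/r)\big/\Psi(-1/r)\}^\beta\]
has the stated properties for $r\le r_2=\eta'/2$.

(b) Let $J_1(t)=J(a(t-1/2))$. For large $a$ and small $y_0$, we have $|J_1|\le1/100$ when $x\le1/4$, and $|1-J_1|\le1/100$ when $x\ge3/4$, $|y|\le y_0$. At all other points,
\begin{equation}\label{sum}
|J_1|+|1-J_1|\le e^{Cx_+y^2}.
\end{equation}
For $|y|\ge y_0$ this follows from \eqref{J}. For $1/4\le x\le3/4$ and $|y|\le y_0$, it holds because $\Re J_1$ stays in a compact subset of $(0,1)$ and $\Im J_1=O(y)$.

Let $f_0$ equal $1$ on $[0,1/3]$ and $0$ on $[2/3,1]$, and be linear in between. Its Bernstein polynomial
\[\mathsf B(w)=\sum_{j=0}^\beta f_0(j/\beta)\binom\beta jw^j(1-w)^{\beta-j}\]
satisfies $|\mathsf B|+|\mathsf B'|\le4(|w|+|1-w|)^\beta$. For $|w|\le1/50$,
\[|1-\mathsf B(w)|\le(2.04\cdot50^{-1/3})^\beta\le0.6^\beta,\]
and the same bound holds for $|\mathsf B(1-w)|$. By Cauchy's estimate, $\mathsf B'$ is bounded within $1/100$ of $0$ and of $1$. Together with \eqref{J} and \eqref{sum}, this shows that
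\[\psi(z)=\mathsf B\big(J_1((z-1)/r)\big)\big/\mathsf B\big(J_1(-1/r)\big)\]
has the stated properties. \qed

\section{Conclusions}

In Gaussian PPCA with a fixed number of bounded spikes and $p/n\to c$, the correction of Passemier, Li and Yao can be continued beyond every polynomial order, uniformly down to the detection threshold and without changing the limit law. It cannot be continued indefinitely. Estimators that keep the oracle variance on the whole model reach exactly the biases $\exp\{-o(n^{1/4})\}$, and those that keep the oracle rate stop at $\exp\{-\Theta(n^{1/4})\}$. Formula \eqref{exponent} describes the transition around the threshold, whose scale is $n^{-1/4}$.

We have not identified the constants in the exponents. Our estimator is a U-statistic of high degree, built to show that the lower bound is attained, and we make no claim about its computational cost or its behaviour at moderate $n$.

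\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. (2003). \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.
\item arXiv:2612.22599 (2026). The spherical Sherrington--Kirkpatrick model at complex temperatures: phase diagram and zero density. Preprint.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.
\item Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 1382--1408.
\item Bloemendal, A. and Vir\'ag, B. (2013). Limits of spiked random matrices I. \emph{Probab. Theory Related Fields} 156, 795--825.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
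\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Ch\'etelat, D. and Wells, M. T. (2014). Noise estimation in the spiked covariance model. arXiv:1408.6440.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51, 1510--1533.
\item Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. \emph{Ann. Statist.} 17, 440--442.
\item Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.} 5, 119--136.
\item Johnstone, I. M., Klochkov, Y., Onatski, A. and Pavlyshyn, D. (2021). Spin glass to paramagnetic transition and triple point in spherical SK model. arXiv:2104.07629.
\item Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23, 765--843.
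\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.
\item Kritchman, S. and Nadler, B. (2008). Determining the number of components in a factor model from limited noisy data. \emph{Chemometr. Intell. Lab. Syst.} 94, 19--32.
\item Landon, B. (2020). Free energy fluctuations of the 2-spin spherical SK model at critical temperature. arXiv:2010.06691.
\item Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. \emph{Electron. J. Probab.} 15, 1319--1343.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. \emph{Ann. Statist.} 21, 1--13.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.
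\item Passemier, D., Li, Z. and Yao, J. (2017). On estimation of the noise variance in high dimensional probabilistic principal component analysis. \emph{J. R. Stat. Soc. B} 79, 51--67. arXiv:1308.3890.
\item Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. Conference on Learning Theory}.
\item Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. \emph{J. R. Stat. Soc. B} 61, 611--622.
\item Ulfarsson, M. O. and Solo, V. (2008). Dimension estimation in noisy PCA with SURE and random matrix theory. \emph{IEEE Trans. Signal Process.} 56, 5804--5816.
\item Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. \emph{Ann. Probab.} 6, 523--531.
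\end{list}}

\end{document}
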